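# The Critical Base of Exponential Cost for Tracking Abrupt Changes in a Random Sequence with Unknown Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of independent observations switches among $D$ known probability density functions (PDFs), starting from an unknown one, and a procedure that mislabels $d$ samples pays $c^d$. Falt and Blostein proposed a cost of this type, together with an upper limit on $c$. Here the critical base is found exactly:
$$c_*=\min_{|A|\ge2}\Big(\int\prod_{j\in A}f_j^{1/|A|}\Big)^{-|A|/(|A|-1)},$$
where $A$ ranges over sets of states and the minimum need not occur at a pair. It is shown that (i) above $c_*$ the minimax risk grows at an explicit exponential rate, the same for on-line and retrospective procedures, (ii) below $c_*$ the on-line risk for $n$ samples and at most $K$ changes is, within constant factors, an explicit power of $n$, attained with constant computation per sample, (iii) for a single change the retrospective risk is bounded if and only if $c<c_*$, and (iv) to keep it bounded, a procedure must be free to report on the order of $1/\log(c_*/c)$ changes. For Gaussian mean shifts, $c_*$ equals the Falt–Blostein limit, whereas procedures that select a single-change hypothesis break down at its square root.

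## I. Introduction

Consider independent observations $X_1,\dots,X_n$, where $X_t$ has PDF $f_{h_t}$ and the state $h_t$ belongs to $\mathcal S=\{0,\dots,D-1\}$, $D\ge2$. The PDFs are known. The state sequence $h$ changes rarely, and its initial value, its later values and its change times are unknown. A procedure assigns a state to each sample and is charged $c^d$, where $c>1$ and $d$ is the number of wrong assignments. We ask: *how large can $c$ be before every procedure has exponentially growing expected cost, and what must a procedure do to work up to that limit?*

The question comes from the detector of Falt and Blostein [1], which is motivated by spectrum sensing when the initial occupancy of a channel is unknown. That detector follows the minimum-risk hypothesis among those with at most one change. A hypothesis with the wrong initial state is charged exponentially in the number of samples it mislabels. For PDFs of equal $L^2$ norm, the base is required in [1] to lie below
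$$d_{\min}=\min_{j\ne k}\langle f_j,f_j\rangle/\langle f_j,f_k\rangle .$$
No converse is given there. Since $d_{\min}$ can change under an invertible transformation of the observations, it cannot be the true limit in general.

For known initial and final states, Poor [2] found optimal stopping rules under exponential delay cost. They include a version of CUSUM [3] in which each likelihood ratio is multiplied by the base. Large deviations and exponential moments of retrospective change-time estimates are studied in [4], [5]. For two known PDFs in a known order, the recent bounds of [6] place the optimal exponent of the error tail between one and two times the Chernoff information. For slowly switching hidden Markov models, the *expected* number of wrong labels is analyzed in [7], and a gap between on-line and retrospective labeling is established in [8].

Exponential cumulative costs are also the subject of risk-sensitive filtering [9], [10]. That work derives recursive filters, and periodic behaviour of their estimates is reported in [10]. For exponentiated squared error, Merhav [11] bounds the critical parameter beyond which every estimator has infinite risk. To our knowledge, none of this work determines the critical base for labeling a sequence among $D$ states, or the order of the risk below it.

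We determine both. The main device is to let the reported sequence lie outside the hypothesis class: when the data are ambiguous, the report alternates among the plausible states. A similar advantage of unrestricted output is known in density estimation [12]. The critical base turns out to be governed by Matusita's affinity of several distributions [13].

Section II formulates the problem and introduces a recursive tracker. Section III states the bounds and tradeoffs, and Section IV evaluates them in two examples. Longer proofs are in the Appendix.

## II. Tracking under Unknown Initial State: Minimax Formulation

The PDFs $f_j$ are distinct and strictly positive with respect to a common $\sigma$-finite measure. No energy or moment condition is imposed. For $h\in\mathcal S^n$, let $P_h=\prod_t f_{h_t}(x_t)$, with expectation $\mathbb E_h$. Expectation under a single $f_j$ is written $\mathbb E_j$. Let $d(y,h)=\#\{t:y_t\ne h_t\}$, and let $\mathcal H_{n,K}$ be the set of sequences with at most $K$ changes.

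A *retrospective rule* maps $X_1,\dots,X_n$ to a report $Y\in\mathcal S^n$. The rule is *on-line* if each $Y_t$ depends only on $X_1,\dots,X_{t-1}$. For $\mathcal H\subseteq\mathcal S^n$, define
$$R(\mathcal H)=\inf_Y\max_{h\in\mathcal H}\mathbb E_h\,c^{d(Y,h)},$$
and let $R^{\rm on}(\mathcal H)$ be the same infimum over on-line rules. Every lower bound below is proved for a weighted average of risks, so it also covers randomized rules.

In [1], both $h$ and the report $y$ belong to $\mathcal H_{n,1}$. The cost there is $c^{d(y,h)}$ if $y_1\neq h_1$. Otherwise it is $0$, a constant $b$, or $a^{d(y,h)}$ for a second base $a$. A bounded nonnegative penalty for initial state uncertainty is added.

For nonempty $A\subseteq\mathcal S$, put
$$\rho_A=\int\prod_{j\in A}f_j^{1/|A|},\qquad \Lambda(c)=\max_A c^{1-1/|A|}\rho_A,\qquad c_*=\min_{|A|\ge2}\rho_A^{-|A|/(|A|-1)}. \tag{1}$$
Hölder's inequality gives $0<\rho_A<1$ for $|A|\ge2$. Hence $1<c_*<\infty$, with $\Lambda(c)=1$ for $c\le c_*$ and $\Lambda(c)>1$ for $c>c_*$.

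Write $\rho=\max_{|A|=2}\rho_A$. If $\hat g$ is a maximum likelihood (ML) choice from a class containing $g$ and $h$, the usual Bhattacharyya bound gives
$$P_h(\hat g=g)\le\int\sqrt{P_gP_h}\le\rho^{d(g,h)}. \tag{2}$$

Given weights $\pi(h)>0$ on $\mathcal H$ and $0<\eta\le1$, the *tempered tracker* is the on-line rule
$$W_t(h)=\Big(\pi(h)\prod_{i\le t}c^{\mathbf 1\{Y_i\ne h_i\}}f_{h_i}(X_i)\Big)^{\eta},\qquad Y_t\in\arg\max_j\sum_{h:\,h_t=j}W_{t-1}(h). \tag{3}$$
It is a weighted majority vote [14] in which a hypothesis *gains* weight whenever the report contradicts it. For $\eta=1$ it is a risk-sensitive filter of the kind used in [9], [10]. We will take $\eta$ small.

## III. Cost Base Bounds and Tradeoffs

### A. Growth Rate of the Risk

The performance of (3) is controlled by a cost-weighted form of Gallager's function [15],
$$\Lambda_\eta(c)=\max_{A\subseteq\mathcal S}\ \max_{j\in A}\int\Big(\frac1{|A|}\sum_{k\in A}\big(c^{\mathbf 1\{k\ne j\}}f_k\big)^\eta\Big)^{1/\eta}.$$

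**Lemma 1.** *As $\eta\downarrow0$, $\Lambda_\eta(c)\to\Lambda(c)$. If $c<c_*$, then $\Lambda_\eta(c)=1$ for all sufficiently small $\eta$. For every $\mathcal H$, $\pi$ and $\eta$, the rule (3) satisfies*
$$\sum_{h\in\mathcal H}\pi(h)\,\mathbb E_h c^{d(Y,h)}\le\Lambda_\eta(c)^n\Big(\sum_{h\in\mathcal H}\pi(h)^\eta\Big)^{1/\eta}. \tag{4}$$

*Proof:* See Appendix A.

**Theorem 1.** *If $\mathcal H_n\subseteq\mathcal S^n$ contains the $D$ constant sequences, then*
$$\Lambda(c)^n\le R(\mathcal H_n)\le R^{\rm on}(\mathcal H_n)\le|\mathcal H_n|^{1/\eta}\Lambda_\eta(c)^n .$$
*If also $\log|\mathcal H_n|=o(n)$, then $R(\mathcal H_n)^{1/n}$ and $R^{\rm on}(\mathcal H_n)^{1/n}$ both tend to $\Lambda(c)$.*

*Proof:* The upper bound is (4) with $\pi\equiv1$. For the lower bound, let $|A|=r$ and let $h^j$ be the constant sequence $j$. Every report satisfies $\sum_{j\in A}d(Y,h^j)\ge(r-1)n$. The arithmetic–geometric mean (AM–GM) inequality gives
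$$\frac1r\sum_{j\in A}P_{h^j}\,c^{d(Y,h^j)}\ge c^{(1-1/r)n}\prod_{j\in A}P_{h^j}^{1/r}.$$
Integrate and maximize over $A$. For the last claim, let $n\to\infty$ and then $\eta\downarrow0$. ∎

**Remark 1.** Theorem 1 covers $\mathcal H_{n,K}$ for any $K=o(n)$. The same argument applies to a hidden Markov chain with uniform initial state, $p_{jj}=1-\epsilon$, and $p_{jk}=\epsilon/(D-1)$ for $k\neq j$. With $\pi$ the law of the chain, (3) becomes the $D$-dimensional recursion
$$v_1\equiv1,\qquad Y_t\in\arg\max_j v_t(j),\qquad v_{t+1}(k)=\sum_jv_t(j)\big(c^{\mathbf 1\{Y_t\ne j\}}f_j(X_t)\,p_{jk}\big)^\eta .$$
By (4) and the lower bound just proved, the growth factor per sample of the optimal Bayes cost tends to $\Lambda(c)$ as $\epsilon\to0$.

### B. On-line Risk below the Critical Base

Let $1<c<c_*$ and $j\ne k$. The function
$$M_{jk}(u)=c^u\int f_j^{1-u}f_k^u$$
is strictly convex on $[0,1]$, with $M_{jk}(0)=1$, $M_{jk}(1/2)<1$ and $M_{jk}(1)=c$. There is therefore a unique $\kappa_{jk}\in(0,1)$ with $M_{jk}(1/(1+\kappa_{jk}))=1$. Let
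$$\kappa^{(K)}=\max\Big\{\sum_{i=1}^K\kappa_{k_{i-1}k_i}:\ k_0,\dots,k_K\in\mathcal S,\ k_{i-1}\ne k_i\Big\}$$
be the weight of the heaviest walk with $K$ steps.

**Theorem 2.** *Fix $1<c<c_*$ and $K\ge1$. There are constants $0<B_-\le B_+<\infty$, independent of $n$, such that*
$$B_-\,n^{\kappa^{(K)}}\le R^{\rm on}(\mathcal H_{n,K})\le B_+\,n^{\kappa^{(K)}}.$$
*The upper bound is attained by a deterministic rule that uses $O(D)$ real registers and $O(D)$ operations per sample.*

*Proof:* See Appendix B.

The rule is as follows. Define
$$\ell_{jk}(x;\kappa)=\big(cf_k(x)/f_j(x)\big)^{1/(1+\kappa)} .$$
Choose $p>1$ with $c^p<c_*$, and $\eta$ with $\Lambda_\eta(c^p)=1$. Choose $0<\gamma\le\min\kappa_{jk}$ with $\gamma+\max\kappa_{jk}<1$. Then $\mathbb E_j\ell_{jk}(X;\kappa_{jk}+\gamma)<1$, so some $\lambda\in(0,1]$ satisfies
$$(1+D\lambda)\,\mathbb E_j\ell_{jk}(X;\kappa_{jk}+\gamma)\le1\qquad\text{for all }j\ne k. \tag{5}$$
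Two further constants, $\delta\in(0,1)$ and an integer $L$, are fixed in the proof. The rule repeats a cycle with two phases.

1. **Acquisition.** For $L$ samples, run (3) afresh on the $D$ constant sequences, with unit weights and base $c^p$. Let $j$ be the ML state for these samples.
2. **Hold.** Set $z^0_k=z^1_k=\delta$ for all $k\ne j$. At each time report $j$, observe $X_t$, and update simultaneously
$$\begin{aligned} z^0_k&\leftarrow\big(z^0_k+\delta/n\big)\,\ell_{jk}(X_t;\kappa_{jk}),\\ z^1_k&\leftarrow\Big(z^1_k+\lambda\sum_{l\ne j}z^1_l+\delta/n\Big)\,\ell_{jk}(X_t;\kappa_{jk}+\gamma). \end{aligned} \tag{6}$$
The cycle ends once an update gives $\sum_{k\neq j}(z^0_k+z^1_k)\ge1$.

The ratio $cf_k/f_j$ is Poor's [2]. The statistics $z^1$ share weight as in [16], so that evidence against $j$ survives a further change of the true state.

**Remark 2.** The transition at $c_*$ is abrupt: the on-line risk is $o(n^K)$ for every $c<c_*$ and exponential for every $c>c_*$. Theorem 2 is unchanged if $Y_t$ may use samples up to time $t+s$ for a fixed $s$. Delaying such a report by $s+1$ samples adds at most $(K+1)(s+1)$ errors.

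### C. Retrospective Risk for a Single Change

As in [1], suppose now that the whole history may be relabeled at time $n$. The polynomial growth then disappears.

**Theorem 3.** *The risk $R(\mathcal H_{n,1})$ is bounded in $n$ if and only if $c<c_*$. At $c=c_*$ it is at least a positive constant times $n^{1/r}$, where $r$ is the size of any set attaining the minimum in (1).*

*Proof:* See Appendix C.

### D. Cost Base and Number of Reported Changes

The rule behind Theorem 3 may report many changes although at most one has occurred. This is unavoidable. Let
$$C_{\min}=\min_{j\ne k}\ \max_{0\le u\le1}\Big(-\log\int f_j^{1-u}f_k^u\Big)$$
be the smallest pairwise Chernoff information. For $c<c_*$, let $J(c)$ be the least $J$ for which rules with reports in $\mathcal H_{n,J}$ can keep the worst-case risk over $\mathcal H_{n,1}$ bounded in $n$.

**Theorem 4.**

*(i) For every family of PDFs as in Section II, $1/\rho\le e^{C_{\min}}<c_*$.*

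*(ii) Every rule with reports in $\mathcal H_{n,1}$ has risk at least $(ce^{-C_{\min}})^ne^{-o(n)}$ under equal priors on $\mathcal H_{n,1}$. The ML rule has bounded worst-case risk if $c<1/\rho$. Both statements also hold for the cost of [1], the second provided $a<1/\rho$.*

*(iii) There is a constant $\Delta>0$, depending only on the PDFs, such that for $1<c<c_*$,*
$$\frac{\Delta}{D\log(c_*/c)}-1\le J(c)\le D\Big(\frac{2\log c}{\log(c_*/c)}+2\Big).$$

*Proof:* See Appendix D.

**Remark 3.** The ML bound in (ii) is of a standard kind [5], [6]. The lower bound comes from the unknown initial state. Because a change may go in either direction, every hypothesis has a rival that disagrees with it on all $n$ samples.

## IV. Examples and Numerical Results

All values in this section are computed from the formulas above.

### A. Gaussian Mean Shifts

Let $f_j=\mathcal N(\mu_j,\sigma^2)$, $s_{jk}=(\mu_j-\mu_k)^2/\sigma^2$ and $\mathrm{SNR}=\min_{j\neq k} s_{jk}$. Completing the square shows that, for $|A|=r\ge2$,
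$$-\frac r{r-1}\log\rho_A=\frac14\binom r2^{-1}\sum_{\{j,k\}\subseteq A}s_{jk}.$$
The closest pair attains the minimum. Hence
$$c_*=e^{\mathrm{SNR}/4}=d_{\min},\qquad \frac1\rho=e^{C_{\min}}=\sqrt{d_{\min}},\qquad \kappa^{(K)}=\frac{2K\log c}{\mathrm{SNR}-2\log c}.$$
The limit of [1] is thus exactly critical for unrestricted reports. For the hypothesis-selecting rules considered in [1], the critical base is its square root.

The simulations in [1] use $\mathrm{SNR}=1$ and $c=1.25$, so that $e^{C_{\min}}\approx1.133<c<c_*\approx1.284$. For a single change, the optimal risk at these values is as follows.

| Class of rules | Risk |
|---|---|
| Retrospective, at most one reported change | at least $1.103^n$ for large $n$ |
| On-line, unrestricted report | of order $n^\kappa$, $\kappa\approx0.806$ |
| Retrospective, unrestricted report | bounded |

The first row concerns expected cost, which is driven by exponentially rare records. It does not conflict with the delays and error rates simulated in [1].

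### B. A Family Not Governed by Pairs

Let the observations take values in $\mathcal S$, with $f_j(x)=\epsilon$ for $x\ne j$ and $f_j(j)=1-(D-1)\epsilon$. These PDFs have equal energy, and
$$\rho_A=r\,\big(1-(D-1)\epsilon\big)^{1/r}\epsilon^{1-1/r}+(D-r)\epsilon,\qquad r=|A|.$$
For $D=3$ and $\epsilon=0.01$, each pair has critical base $23.1$, but $c_*\approx19.4$. For comparison, $e^{C_{\min}}\approx4.81$ and $d_{\min}\approx48.8$. At $c=21$, any two of the states can be tracked at polynomial cost, while all three cannot.

For general $D$, $\rho_A^{-r/(r-1)}\sim r^{-r/(r-1)}/\epsilon$ as $\epsilon\to0$. For small $\epsilon$, the minimum in (1) is therefore attained only by the full set of states.

## V. Conclusions and Future Work

An exponential cost on mislabeled samples has a single critical base $c_*$, shared by on-line and retrospective rules and by all subexponential hypothesis classes that contain the constant sequences. Below it, the exact order of the on-line risk has been found for any fixed number of changes. No rule that selects a single-change hypothesis can approach $c_*$.

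Three points remain open: the exact order of the risk at $c=c_*$, the retrospective order for $K\ge2$, and the exact limit for hypothesis-selecting rules when $1/\rho<e^{C_{\min}}$.

## VI. Appendix

### A. Proof of Lemma 1

As $\eta\downarrow0$, the integrand defining $\Lambda_\eta$ decreases to the geometric mean $c^{1-1/|A|}\prod_{k\in A}f_k^{1/|A|}$. It is dominated by $c\sum_kf_k$, so its integral tends to $c^{1-1/|A|}\rho_A$. If $c<c_*$, this limit is below $1$ whenever $|A|\ge2$, while the integral equals $1$ for singletons. This proves the first two claims.

Let $G_t=(\sum_hW_t(h))^{1/\eta}$. Let $w(k)$ be the fraction of the total weight $\sum_hW_{t-1}(h)$ carried by sequences with $h_t=k$. Both $w$ and $Y_t$ depend only on $x_1,\dots,x_{t-1}$, and
$$\int G_t\,dx_t=G_{t-1}\int\Big(\sum_kw(k)\big(c^{\mathbf 1\{k\ne Y_t\}}f_k\big)^\eta\Big)^{1/\eta}.$$
For fixed $Y_t$, the last integral is convex in $w$. The vector $w$ is a convex combination of the uniform distributions on its level sets $\{k:w(k)>u\}$, $0\le u<\max_kw(k)$. Each of these sets contains $Y_t$. The integral is therefore at most $\Lambda_\eta(c)$.

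Iterating gives $\int G_n\le\Lambda_\eta(c)^nG_0$. Since $1/\eta\ge1$,
$$G_n\ge\sum_hW_n(h)^{1/\eta}=\sum_h\pi(h)P_h\,c^{d(Y,h)},$$
and (4) follows. ∎

### B. Proof of Theorem 2

**Lower bound.** First consider one block of $T$ samples and states $j\ne k$. For $1\le m\le T+1$, let $h^m$ equal $j$ before time $m$ and $k$ from time $m$ on. Put $s=1+\kappa_{jk}$ and $\ell=\ell_{jk}(X;\kappa_{jk})$. Then $\mathbb E_j\ell=1$ and $\ell$ is not constant. Define
$$\xi=\mathbb E_j[\ell-1-\log\ell;\ \ell>1]\in(0,1],\qquad \zeta=(1-c^{-1/s})/2 .$$
We claim that every on-line rule satisfies
$$\frac1{T+1}\sum_m\mathbb E_{h^m}c^{d(Y,h^m)}\ge(\xi\zeta)^s(T+1)^{\kappa_{jk}}. \tag{7}$$

Work under the law in which all samples have PDF $f_j$. Let $N_t=\#\{i\le t:Y_i\ne j\}$ and
$$U_t=\max_m\prod_{i\le t}c^{\mathbf 1\{Y_i\ne h^m_i\}}\frac{f_{h^m_i}(X_i)}{f_j(X_i)},\qquad z_t=\big(U_t\,c^{-N_t}\big)^{1/s}\ge1 .$$
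The process $U_t$ is a maximum of submartingales, hence a submartingale. If $Y_{t+1}=j$, then $z_{t+1}=\max\{z_t\,\ell_{jk}(X_{t+1};\kappa_{jk}),1\}$.

Let $\psi(z)=z-\log z$ for $z\ge1$, and $\psi(z)=1$ for $z\le1$. This function is convex and differentiable. For $z\ge1$, the quantity
$$\psi(z\ell)-\psi(z)-\psi'(z)z(\ell-1)$$
is nonnegative, and it equals $\ell-1-\log\ell$ when $\ell>1$. Hence
$$\mathbb E_j\psi(z\ell)\ge\psi(z)+\xi. \tag{8}$$

Put $Z_t=\xi(T-t)+\psi(z_t)$ and $\Phi_t=\max\{U_t,\ c^{N_t}(\zeta Z_t)^s\}$. We check that $\Phi_t$ is a submartingale. The one-step inequality is immediate when $\Phi_t=U_t$. Otherwise $z_t<\zeta Z_t$, and there are two cases.

- If $Y_{t+1}=j$, then $N_{t+1}=N_t$. By (8) and Jensen's inequality, the conditional mean of $Z_{t+1}^s$ is at least $Z_t^s$.
- If $Y_{t+1}\ne j$, then $N_{t+1}=N_t+1$ and
$$Z_{t+1}\ge Z_t-\psi(z_t)-\xi\ge Z_t-2z_t\ge c^{-1/s}Z_t .$$
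So the second term in $\Phi$ does not decrease.

Since $\zeta\psi(z_T)\le z_T$, we have $\Phi_T=U_T$. Therefore
$$\sum_m\mathbb E_{h^m}c^{d(Y,h^m)}\ge\mathbb E\,U_T\ge\Phi_0\ge\zeta^s(\xi T+1)^s,$$
which gives (7).

Now take a heaviest walk $k_0,\dots,k_K$ and $K$ consecutive blocks of length $T=\lfloor n/K\rfloor$. In block $i$, let the state pass from $k_{i-1}$ to $k_i$ at an independent, uniformly chosen $m\in\{1,\dots,T+1\}$. Give any remaining samples state $k_K$. Conditionally on the samples and change times of earlier blocks, the rule is an on-line rule for block $i$. Applying (7) from the last block to the first bounds the average risk below by a constant times $(T+1)^{\kappa^{(K)}}\ge(n/K)^{\kappa^{(K)}}$.

**Upper bound.** We need a first-passage estimate that requires no control of overshoot.

**Lemma 2.** *Let $\ell_1,\ell_2,\dots$ be independent and positive, with $c\,\mathbb E\ell_t^{-\theta}\le1$ for some $\theta>0$ and $c\,\mathbb E\ell_t^{-1}\le\beta<1$, for all $t$. Let $\Pi_t=\ell_1\cdots\ell_t$. For $H\ge1$, let $\sigma$ be the first $t\ge1$ with $\Pi_t\ge H$. Then*
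$$\mathbb E\,c^\sigma\le\frac{2c\,H^\theta}{(1-\beta)(1-2^{-\theta})}.$$

*Proof:* For $i\ge0$, let $T_i$ be the first $t\ge0$ with $\Pi_t\in\mathcal J_i=(2^{-i-1}H,\,2^{-i}H]$. Optional stopping of the supermartingale $c^t\Pi_t^{-\theta}$ gives $\mathbb E[c^{T_i};T_i<\infty]\le(2^{-i}H)^\theta$. For $t\ge T_i$ we have $\mathbf 1\{\Pi_t\in\mathcal J_i\}\le2\Pi_{T_i}/\Pi_t$. Conditioning at $T_i$,
$$\mathbb E\sum_{t\ge0}c^t\mathbf 1\{\Pi_t\in\mathcal J_i\}\le\frac2{1-\beta}(2^{-i}H)^\theta .$$
Sum over $i$ and use $c^\sigma\le c\sum_{t\ge0}c^t\mathbf 1\{\Pi_t\le H\}$. ∎

The hypotheses of Lemma 2 will follow from
$$c\,\mathbb E_k\,\ell_{jk}(X;\kappa)^{-\theta}=M_{jk}\Big(1-\frac\theta{1+\kappa}\Big)\le1\qquad(\kappa_{jk}\le\kappa<1,\ \ \kappa\le\theta\le1). \tag{9}$$
The inequality holds because the argument of $M_{jk}$ lies in $(0,1/(1+\kappa_{jk})]$. It is strict for $\theta=1$, where the argument is below $1/2$.

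Fix $h$ with constant segments $I_0,\dots,I_K$ and states $k_0,\dots,k_K$. Sequences with fewer changes are treated identically and give a smaller exponent.

*Step 1: excursions.* During a hold on $j$, call a time interval an *excursion* if $h_t\ne j$ throughout it. Let $u=\delta$ if the excursion starts with the first sample of the hold, and $u=\delta/n$ otherwise. Define its exponent $\theta$ as follows:

- if it contains a single state $k$, then $\theta=\kappa_{jk}$;
- otherwise $\theta=\gamma+\max_k\kappa_{jk}$, the maximum being over the states it contains.

Use the statistics $z^0$ in the first case and $z^1$ in the second. Let $\Pi_t$ be the product of the corresponding factors $\ell_{jh_i}(X_i;\cdot)$ from the start of the excursion to time $t$. By (6), while the hold lasts, the statistic indexed by $h_t$ is at least $u\lambda^K\Pi_t$, since each change of state costs at most a factor $\lambda$. The hold has therefore ended once $\Pi_t\ge1/(u\lambda^K)$.

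Apply Lemma 2 and (9), extending the finite sequence of factors by independent copies of the last. If $N$ counts the errors this hold makes in the excursion, then
$$\mathbb E_h[c^N\mid\text{samples before the excursion}]\le B_1u^{-\theta}, \tag{10}$$
where $B_1\ge1$ does not depend on $n$, $h$, $\delta$ or $L$.

*Step 2: one cycle.* Put $\bar\kappa(j,k)=\kappa_{jk}-\gamma\ge0$ for $j\ne k$, and $\bar\kappa(j,j)=0$. For $i\le i'$, define
$$\omega(i,i')=\gamma(i'-i)+\max_{i=i_0<\dots<i_e=i'}\ \sum_{v=1}^e\bar\kappa(k_{i_{v-1}},k_{i_v}).$$
Concatenating index sequences gives $\omega(i,i')+\omega(i',i'')\le\omega(i,i'')$.

Also $\omega(0,K)\le\kappa^{(K)}$. To see this, delete consecutive repetitions from a maximizing sequence of states, leaving a walk with $e'\le K$ steps. Then $\omega(0,K)$ is the weight of that walk plus $\gamma(K-e')$. Any extension of the walk to $K$ steps weighs at least this much.

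Consider a cycle that starts in $I_i$, and let $N$ count its errors up to the end of $I_{i'}$. We claim that
$$\mathbb E_hc^N\le B_2\,n^{\omega(i,i')},\qquad B_2=c^L(B_1/\delta)^{K+1}. \tag{11}$$

Acquisition contributes at most $c^L$. Condition on its samples, which fixes the held state $j$. From the start of the hold to the end of $I_{i'}$ there are at most $K+1$ maximal excursions. By (10), an excursion that starts with the hold contributes at most $B_1/\delta$, and every other one at most $(B_1/\delta)n^\theta$.

An excursion of the latter kind immediately follows a segment with state $j$ and index at least $i$. It consists of $\nu\ge1$ whole segments with indices in $(i,i']$. Whether $\nu=1$ or $\nu\ge2$, its exponent satisfies $\theta\le\bar\kappa(j,k)+\nu\gamma$ for one of its states $k$.

Form an index sequence from $i$, $i'$ and, for each such excursion, the preceding $j$-segment and that $k$-segment. The numbers $\nu$ sum to at most $i'-i$. The exponents therefore sum to at most $\omega(i,i')$, and successive conditioning proves (11).

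*Step 3: restarts within a segment.* Let $N$ now count all errors of a cycle that starts in $I_i$. Let $E$ be the event that the next cycle also starts in $I_i$. We choose $\delta$ and $L$ so that
$$\mathbb E_h[c^N;E]\le\tfrac12. \tag{12}$$

We may assume that acquisition lies within $I_i$, since otherwise $E$ is empty. Let $N_0$ count its errors. Lemma 1 gives $\mathbb E_hc^{pN_0}\le B_0:=D^{1/\eta}$. By Hölder's inequality and (2),
$$\mathbb E_h[c^{N_0};\ j\ne k_i]\le B_0(D\rho^L)^{1-1/p}.$$

If $j=k_i$, the hold makes no errors in $I_i$. By (5) and (6), the process
$$\sum_{k\neq j}(z_k^0+z_k^1)+2D\delta(n-t)/n$$
is then a nonnegative supermartingale within $I_i$, starting at most at $4D\delta$. So the hold ends in $I_i$ with conditional probability at most $4D\delta$. If $j\ne k_i$, we use (10) with $u=\delta$. Together these give
$$\mathbb E_h[c^N;E]\le4D\delta B_0+B_0(D\rho^L)^{1-1/p}B_1/\delta .$$
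Take $\delta=1/(16DB_0)$, and then $L$ large enough that the second term is at most $1/4$.

*Step 4: all cycles.* Let $V(t)$ be the expected cost on samples $t,\dots,n$ when a cycle starts at time $t$. Let $V_i=\max_{t\in I_i}V(t)\le c^n$. Each cycle starts afresh on independent samples. Splitting according to where the next cycle starts, if there is one, (11) and (12) give
$$V_i\le\tfrac12V_i+B_2\sum_{i'>i}n^{\omega(i,i')}V_{i'}+B_2\,n^{\omega(i,K)}.$$
Downward induction on $i$, using the concatenation inequality for $\omega$, yields
$$V_i\le(1+2B_2)^{K-i+1}\,n^{\omega(i,K)}.$$
The risk under $h$ is $V(1)\le V_0$, and $\omega(0,K)\le\kappa^{(K)}$. ∎

### C. Proof of Theorem 3

**Case $c<c_*$.** Two sequences that change from $j$ to $k$ at times $m$ and $m'$ are at distance $|m-m'|$. So at most $D^2(2s+1)$ members of $\mathcal H_{n,1}$ lie within distance $s$ of any given sequence. Consequently, for each $0<x<1$,
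$$\sup_n\ \max_{g\in\mathcal H_{n,1}}\ \sum_{h\in\mathcal H_{n,1}}x^{d(g,h)}<\infty. \tag{13}$$

Choose $p>1$ with $c^p<c_*$, then $\eta$ with $\Lambda_\eta(c^p)=1$, and $x\in(\rho^{p-1},1)$. For $g\in\mathcal H_{n,1}$, let $Y^g$ be the report of (3) with base $c^p$ and weights $\pi(h)=x^{d(g,h)}$. By (4) and (13), there is a constant $B$, independent of $n$, $g$ and $h$, such that
$$\mathbb E_hc^{p\,d(Y^g,h)}\le Bx^{-d(g,h)}.$$

The rule makes two passes. It finds the ML hypothesis $\hat g\in\mathcal H_{n,1}$ and then reports $Y^{\hat g}$. By Hölder's inequality and (2),
$$\mathbb E_hc^{d(Y^{\hat g},h)}=\sum_g\mathbb E_h\big[c^{d(Y^g,h)};\ \hat g=g\big]\le B^{1/p}\sum_g\big(\rho^{p-1}/x\big)^{d(g,h)/p}.$$
This is bounded by (13).

**Case $c\ge c_*$.** The risk increases with $c$, so let $c=c_*$. Let $A$ attain the minimum in (1), with $r=|A|$, and put
$$q_A=\rho_A^{-1}\prod_{j\in A}f_j^{1/r}. \tag{14}$$
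Choose $k\in A$ with $f_k\ne q_A$, so that $\beta=\int\sqrt{q_Af_k}<1$. Fix an integer $s$ with $2\beta^s/(1-\beta^s)\le1/2$. We may assume $n\ge s$.

For $1\le i\le N=\lfloor n/s\rfloor$, let $Q_i$ be the product PDF with factor $q_A$ on the first $is$ samples and $f_k$ on the rest. Let $E_i$ be the event that ML selection among $Q_1,\dots,Q_N$ returns $i$. These events are disjoint. As in (2), $Q_i(E_{i'})\le\beta^{s|i-i'|}$, so $Q_i(E_i)\ge1/2$.

For $j\in A$, let $h^{j,i}$ equal $j$ on the first $is$ samples and $k$ afterwards. Put $F_{j,i}=P_{h^{j,i}}\,c^{d(Y,h^{j,i})}$. Since $c^{1-1/r}\rho_A=1$, the counting argument of Theorem 1 gives $\prod_{j\in A}F_{j,i}^{1/r}\ge Q_i$. By AM–GM,
$$N^{1-1/r}F_{k,i}+N^{-1/r}\sum_{j\in A\setminus\{k\}}F_{j,i}\ge rQ_i .$$

Integrate over $E_i$ and sum over $i$. The sequence $h^{k,i}$ is the same constant sequence for all $i$, so by disjointness its risk is counted only once. If $\bar R$ is the worst-case risk of the rule, we obtain $rN^{1-1/r}\bar R\ge rN/2$. Thus $\bar R\ge N^{1/r}/2$. ∎

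### D. Proof of Theorem 4

Let $D_{KL}$ denote Kullback–Leibler divergence. For a probability vector $w$ and the PDF $q_w\propto\prod_jf_j^{w_j}$, every PDF $q$ satisfies
$$\sum_jw_jD_{KL}(q\|f_j)=D_{KL}(q\|q_w)-\log\int\prod_jf_j^{w_j}. \tag{15}$$
Let $A$, $r$ and $q_A$ be as in (14). Put $\alpha=\log c_*$ and $u_j=D_{KL}(q_A\|f_j)$ for $j\in A$. Then (15) gives
$$\sum_{j\in A}u_j=(r-1)\alpha. \tag{16}$$

**Part (i).** Taking $u=1/2$ in the definition of $C_{\min}$ gives $1/\rho\le e^{C_{\min}}$.

Let $l$ minimize $u_j$ over $A$. For $j\in A\setminus\{l\}$, the Chernoff information of $f_l$ and $f_j$ is attained at some $v\in(0,1)$. By (15),
$$u_j\ge(1-v)u_l+vu_j\ge C_{\min}>0 .$$
Since $v<1$, also $u_l+u_j>C_{\min}$. Use this strict bound for one $j$, and $u_j\ge C_{\min}$ for the others. Then (16) gives $\alpha>C_{\min}$.

**A change of measure.** Let $q$ be a positive PDF with $D_{KL}(q\|f_j)<\infty$ for all $j$ in a set $A'$. Let $\mathcal H'$ consist of the members of $\mathcal H_{n,1}$ with all states in $A'$. Under independent sampling from $q$, the strong law of large numbers gives
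$$\max_{j\in A'}\ \max_{t\le n}\Big|\sum_{i\le t}\log\frac{q(X_i)}{f_j(X_i)}-tD_{KL}(q\|f_j)\Big|=o(n)\quad\text{almost surely}.$$
So there is a deterministic $o(n)$ such that, with probability at least $1/2$,
$$\frac{P_h}{\prod_tq(X_t)}\ge\exp\Big(-\sum_tD_{KL}(q\|f_{h_t})-o(n)\Big)\quad\text{for all }h\in\mathcal H'.$$
We also have $|\mathcal H_{n,1}|\le D^2n$. Hence, for any nonnegative cost $\mathcal L(y,h)$, a rule with reports in $\mathcal Y$ has equal-prior risk at least
$$e^{-o(n)}\min_{y\in\mathcal Y}\ \max_{h\in\mathcal H'}\ \mathcal L(y,h)\exp\Big(-\sum_tD_{KL}(q\|f_{h_t})\Big). \tag{17}$$

**Part (ii).** Let $A'=\{j,k\}$ attain $C_{\min}$, and let $q\propto f_j^{1-v}f_k^v$ for the optimal $v\in(0,1)$. Stationarity in $v$ gives $\int q\log(f_k/f_j)=0$. With (15), this yields $D_{KL}(q\|f_j)=D_{KL}(q\|f_k)=C_{\min}$.

Given $y\in\mathcal H_{n,1}$, replace the state of each of its segments by a different state from $\{j,k\}$. The result $h\in\mathcal H'$ differs from $y$ at every sample, including the first. Its cost is $c^n$ in our formulation and at least $c^n$ in that of [1]. The lower bound now follows from (17).

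For the ML rule, (2) gives $\mathbb E_hc^{d(\hat g,h)}\le\sum_g(c\rho)^{d(g,h)}$, which is bounded by (13) when $c\rho<1$. The cost of [1] is at most a constant plus $\max(a,c)^{d(y,h)}$, so the same argument applies to it.

**Part (iii), lower bound.** Define
$$\Delta=\min_{l\in\mathcal S}\ \max_{j\in A}\big|\alpha\mathbf 1\{l\ne j\}-u_j\big| .$$
Suppose $\Delta=0$, attained at $l$. Then (16) forces $l\in A$, so $u_l=0$ and $q_A=f_l$. For any other $j\in A$, apply (15) with equal weights on $l$ and $j$. Since $f_l$ is not proportional to $\sqrt{f_lf_j}$,
$$\alpha=u_l+u_j>-2\log\rho_{\{l,j\}}\ge\alpha ,$$
a contradiction. Thus $\Delta>0$.

For $y\in\mathcal H_{n,J}$ and $j\in A$, let
$$S_j(t)=\sum_{i\le t}\big(\alpha\mathbf 1\{y_i\ne j\}-u_j\big),\qquad S^*=\max_{j\in A}\ \max_{0\le t\le n}S_j(t).$$
By (16), $\sum_{j\in A}S_j(t)$ is nondecreasing in $t$ and starts at zero. Every $S_j(t)$ therefore lies in $[-(r-1)S^*,S^*]$. The report $y$ has a constant run of length at least $n/(J+1)$, over which some $S_j$ moves by at least $\Delta n/(J+1)$. Hence
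$$S^*\ge\frac{\Delta n}{r(J+1)}.$$

Choose $j,t$ with $S_j(t)=S^*$, and $k\in A$ with $S_k(n)\ge S_k(t)$. Let $h$ equal $j$ through time $t$ and $k$ afterwards. Then
$$d(y,h)\log c-\sum_iu_{h_i}\ge S^*-n\log(c_*/c).$$
By (17) with $q=q_A$, bounded risk requires $\Delta/(r(J+1))\le\log(c_*/c)$. Since $r\le D$, the lower bound follows.

**Part (iii), upper bound.** Let $N=\lfloor2\log c/\log(c_*/c)\rfloor+1$, so that $c'=c^{1+2/N}<c_*$. Let $y$ be the report of the rule of Theorem 3 for base $c'$. Let $g$ be a nearest member of $\mathcal H_{n,1}$ to $y$, and put $e=\lceil d(y,g)/N\rceil$.

Cut the time axis into at most $N+1$ intervals such that, on each, $g$ is constant and differs from $y$ in at most $e$ places. Sort the entries of $y$ within each interval. The resulting report $y'$ has fewer than $D(N+1)$ changes.

For every state, its number of occurrences in any prefix or suffix differs between $y$ and $y'$ by at most $e$. For $h\in\mathcal H_{n,1}$, the distance to $h$ is $n$ minus one prefix count and one suffix count. Since $d(y,g)\le d(y,h)$,
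$$d(y',h)\le d(y,h)+2e\le(1+2/N)\,d(y,h)+2 .$$
Therefore $\mathbb E_hc^{d(y',h)}\le c^2\,\mathbb E_h(c')^{d(y,h)}$, which is bounded by Theorem 3. ∎
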